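# Support Recovery of Mixtures of Sparse Linear Classifiers with Optimal Measurement Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture of sparse linear classifiers, a query is answered with the sign of its inner product with one of $l$ unknown real vectors, picked at random. If each vector has a coordinate of its own, then $0/1$ queries and their negations reveal all the supports. The known schemes for unrestricted supports use real-valued queries. We ask how many distinct values the entries of the queries must take.

We show that the least possible number is $\sqrt l+O(1)$. The integers $\{0,\dots,M\}$ are optimal up to a constant factor: they handle $\Theta(M^2)$ classifiers. More generally, floating-point numbers with $M$ significands and $E$ exponents handle $\Theta(M^2E)$ classifiers. In this range, unintended zero inner products can be impossible to avoid. Our scheme cancels their effect by comparing measurements taken at two precisions.

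Below a constant multiple of the threshold, $\widetilde O(kl^3\log n)$ measurements recover any $l$ supports of size at most $k$ in dimension $n$. Above the threshold, no number of measurements suffices.

## 1 Introduction

One-bit compressed sensing seeks a sparse vector from the signs of linear measurements [BB08]. In a mixture of linear classifiers (MLC) there are $l$ vectors, and the learner is not told which one produced a given sign [SIM14]. Gandikota, Mazumdar and Pal [GMP20] recovered the supports of such a mixture from designed queries, assuming that each support has a private coordinate. Li and Mazumdar [LM26] recently reduced both the number of measurements and the decoding time under the same assumption.

The two-stage and non-adaptive schemes of [LM26] use only $0/1$ vectors and their negations. With such coarse queries, an inner product can vanish even though the query meets the support of the classifier. This is called an *accidental zero*, and [LM26] shows that it does no harm when private coordinates exist. Supports can also be recovered with no assumption [GMP21, Pol21], but those works allow real entries, with which accidental zeros can be given probability zero.

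This leaves a basic question: *how much precision do the measurements need when the supports are arbitrary?* Three classifiers already defeat $0/1$ measurements. Avoiding all accidental zeros with integer entries requires integers of size nearly $l$. We prove that the true requirement is of order $\sqrt l$.

### 1.1 Formal problem: Support recovery over a finite alphabet

A *mixture* is a list $B=(\beta_1,\dots,\beta_l)$ of *candidate vectors* in $\mathbb R^n$, each with at most $k$ nonzero entries. Nothing is assumed about the values of these entries. Given a measurement vector $v$, the oracle draws a fresh uniform $i\in[l]$. It returns $-1$ if $\langle v,\beta_i\rangle<0$ and $+1$ otherwise.

An *alphabet* is a finite set $Q\subset\mathbb R$ containing $0$ and at least one other number. The elements of $Q^*:=Q\setminus\{0\}$ are its *levels*. A *$Q$-scheme* is a possibly adaptive and randomized algorithm whose measurement vectors all lie in $\pm Q^n:=Q^n\cup(-Q)^n$.

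**Problem 1.1.** For which $Q$ and $l$ can a $Q$-scheme recover, with high probability, the multiset $\{\operatorname{supp}(\beta_1),\dots,\operatorname{supp}(\beta_l)\}$ of every mixture?

Call two mixtures *$Q$-equivalent* if each $v\in\pm Q^n$ has the same response distribution under both. No $Q$-scheme distinguishes equivalent mixtures. Conversely, repeating each of the finitely many allowed measurements determines the equivalence class with high probability. Problem 1.1 is therefore a question about the following number.

**Definition 1.1.** The *capacity* $L(Q)$ is the largest $l$ such that, for all $n$ and $k$, any two $Q$-equivalent mixtures of $l$ vectors have the same multiset of supports.

The same property then holds for all smaller $l$, since a common vector can be added to both mixtures of a counterexample.

Our main examples are the floating-point alphabets
$$F_{M,E}:=\{w2^r:\ w\in\{0,\dots,M\},\ r\in\{0,\dots,E-1\}\}.$$
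Taking $E=1$ gives the integers up to $M$. Taking $M=E=1$ gives $\{0,1\}$.

### 1.2 Contributions and techniques

We begin with a *converse for every alphabet*. With $\mathrm{Rat}(Q):=\{x/y:x,y\in Q^*\}$, we show that
$$L(Q)\le|\mathrm{Rat}(Q)|+1$$
(Section 2, Theorem 2.1). The obstruction already appears for $3$-sparse vectors.

Our main result is a matching *integer and floating-point scheme*, which gives
$$L(F_{M,E})=\Theta(M^2E)$$
(Section 3, Theorem 3.1). Thus one significand bit is worth two exponent bits, and integers of $\frac12\log_2l+O(1)$ bits are necessary and sufficient. For failure probability $1/\lambda$, the scheme takes
$$m=O\big(kl^3\log(n)\log(kl\lambda\log n)\big)$$
measurements. Its basis is an expansion of the probability of an accidental zero that is uniform over all real vectors and all dimensions. At precision $s$, this probability is $\kappa/s+O(1/s^2)$, where $\kappa$ is unknown but does not depend on $s$. Measuring at precisions $s$ and $2s$ eliminates $\kappa$.

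We then determine the *optimal alphabets* almost exactly. For $q\ge128$,
$$q^2-q-1\ \le\ \max_{|Q^*|=q}L(Q)\ \le\ q^2-q+2$$
(Section 4, Theorem 4.1).

Finally, we show that the dependence on $l$ disappears for *restricted supports*. The alphabet $\{-1,0,1\}$ suffices if no support is contained in another. The alphabet $\{-k,\dots,k\}$ suffices if the supports are known to be distinct (Section 5, Theorem 5.1). Theorems 4.1 and 5.1 concern identifiability only, and we claim no efficient schemes for them.

**Comparison with the MLC schemes in [LM26, GMP21, Pol21].** We know of no earlier bounds on the alphabet needed for unrestricted supports. The standard way to discretize a real-valued scheme is the Schwartz–Zippel argument. It gives $L(Q)\ge|Q^*|$, as recalled in Section 3. For integers our bound is quadratically larger and is tight.

The multi-stage scheme of [LM26] takes $\widetilde O(kl^4\log n)$ measurements and needs private coordinates. Ours saves a factor of $l$ and drops the assumption, but it uses many more stages. The search that turns counts into supports is standard; see [CH15, EKPR26] for related algorithms. The new part is obtaining the counts at optimal precision.

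Our proofs draw on several classical ideas. Eliminating a leading error term with two resolutions is Richardson extrapolation [Ric11]. The expansion uses Halász's Fourier approach to anti-concentration [Hal77] and an inequality of Erdős [Erd45]. The treatment of exponents adapts isolation by random weights and shifts [MVV87, MPX13]. Covers of integer grids by linear hyperplanes were studied in fixed dimension in [BHPT01].

**Useful Notations.** For $T\subseteq[n]$ and $v\in\mathbb R^n$, put
$$\mathrm{Hit}(T):=|\{i:\operatorname{supp}(\beta_i)\cap T\ne\varnothing\}|,\qquad \mathrm{Zero}(v):=|\{i:\langle v,\beta_i\rangle=0\}|.$$
The response distributions at $v$ and $-v$ together determine $\mathrm{Zero}(v)$. The number $l-\mathrm{Hit}([n]\setminus U)$ counts the supports contained in $U$. By Möbius inversion, $\mathrm{Hit}$ therefore determines the multiset of supports.

We set $[0]:=\varnothing$ and write $|x|$ for the Euclidean norm. All constants, including those hidden in $O(\cdot)$, are absolute. Proofs are deferred to Section 7.

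## 2 MLC: A converse for every alphabet

Restricted to two coordinates, the allowed measurements lie on only $|\mathrm{Rat}(Q)|+2$ lines through the origin. Place the boundary of one classifier on each line. Every nonzero measurement then gives exactly one zero inner product. A classifier that ignores both coordinates has the same effect. By interlacing the remaining boundaries, we can make the positive and negative answers match as well.

**Example 2.1.** Let $Q=\{0,1\}$ and
$$B=\big((0,-2,1),\ (2,-2,1),\ (2,0,1)\big),\qquad B'=\big((2,-4,1),\ (4,-2,1),\ (0,0,1)\big).$$
Take $(v_1,v_2)=(1,0)$, $(1,1)$ or $(0,1)$. In both mixtures, the first two coordinates contribute the signs $\{0,+,+\}$, $\{-,0,+\}$ or $\{-,-,0\}$, respectively. The third coordinate matters only where this contribution is zero. So the mixtures are $Q$-equivalent, although only $B'$ has the support $\{3\}$.

**Theorem 2.1.** Let $Q$ be an alphabet, $n\ge k\ge3$ and $l\ge|\mathrm{Rat}(Q)|+2$. There are two $Q$-equivalent mixtures, each of $l$ distinct nonzero $k$-sparse vectors, whose sets of supports differ. Every $Q$-scheme fails on one of them with probability at least $1/2$, however many measurements it takes. In particular, $L(Q)\le|\mathrm{Rat}(Q)|+1$.

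## 3 MLC: Integer and floating-point scheme

Our goal in this section is to compute $\mathrm{Hit}(T)$ for an arbitrary set $T$. The usual method is to find $v$ supported in $T$ whose inner product is nonzero with every candidate that meets $T$. For such a vector, $\mathrm{Hit}(T)=l-\mathrm{Zero}(v)$.

If the entries of $v$ on $T$ are uniform in $Q$, each of these inner products vanishes with probability at most $1/|Q|$. A suitable $v$ thus exists whenever $l\le|Q^*|$, which proves $L(Q)\ge|Q^*|$. For integers, this method cannot go much further.

**Lemma 3.1.** For every $M\ge2$ there are $d=O(\log M)$ and $O(M\log^3M)$ nonzero vectors in $\{-1,0,1\}^d$ such that every $v\in[M]^d$ is orthogonal to at least one of them.

To reach $l$ of order $M^2$, we accept accidental zeros and correct for them.

**Example 3.1.** Let $v$ be uniform on $[s]^2$. It is orthogonal to $(1,-1)$ with probability $1/s$. It is orthogonal to $(2,-3)$ with probability $\lfloor s/3\rfloor/s^2=1/(3s)+O(1/s^2)$. It is never orthogonal to $(1,-\sqrt2)$. The leading coefficients differ. In all three cases, however, twice the probability at precision $2s$ minus the probability at precision $s$ is $O(1/s^2)$.

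We need this behavior for every vector, with an error that does not grow with the dimension. A smoother distribution makes the analysis easier.

**Definition 3.1.** For even $s\ge2$, let $\mu_s$ be the distribution of $s+2+U_1+U_2+U_3+U_4$, where the $U_i$ are independent and uniform on $\{0,\dots,s-1\}$. It has mean $3s$ and is supported on integers between $s$ and $5s$.

**Lemma 3.2.** There is a constant $C$ with the following property. For every $d\ge1$ and every $a\in(\mathbb R\setminus\{0\})^d$, there is a number $\kappa(a)$ such that, for all even $s\ge2$,
$$\left|\Pr_{w\sim\mu_s^{\otimes d}}\big[\langle a,w\rangle=0\big]-\frac{\kappa(a)}s\right|\le\frac{C}{s^2\sqrt d}.$$

This already handles integer alphabets. Random exponents gain a further factor $1/E$, because they tend to make one term of the inner product dominate the rest. That effect weakens as $d$ grows. We choose the distribution of the exponents so that the factor $1/\sqrt d$ above absorbs the loss.

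**Definition 3.2.** Let $T\subseteq[n]$ and $t\in\{1,2\}$. A *probe of type $t$ for $T$* is a random vector $v\in F_{M,E}^n$ that vanishes outside $T$ and has independent entries $v_j=w_j2^{r_j}$ on $T$, drawn as follows.

- If $M\ge20$, put $s:=2\lfloor M/20\rfloor$ and draw $w_j\sim\mu_{ts}$. Independently, let $r_j:=\lfloor E\xi_j\rfloor$, where $\xi_j$ is the minimum of three independent uniform variables on $[0,1)$.
- If $M<20$, let $w_j:=1$ and let $r_j$ be uniform on $\{0,\dots,E-1\}$, for both types.

**Lemma 3.3.** Let $b\in\mathbb R^n$ have a nonzero entry in $T$. Let $p_t(b)$ be the probability that a probe of type $t$ for $T$ is orthogonal to $b$. Then, for a constant $C_1$,
$$|2p_2(b)-p_1(b)|\le\frac{C_1}{M^2E}.$$

Summing this estimate over the candidates gives a counting procedure.

> **Algorithm 1: Computing $\mathrm{Hit}(T)$ over $F_{M,E}$**
>
> **Require:** $T$, $l$, $\delta\in(0,1)$, and $R:=\lceil288\,l^2\ln(4/\delta)\rceil$.
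>
> 1. For each $t\in\{1,2\}$, draw $R$ independent probes of type $t$ for $T$. Multiply each probe by an independent uniform sign and measure it.
> 2. Let $\hat f_t$ be the fraction of responses equal to $-1$ among the probes of type $t$.
> 3. Return the integer nearest to $2l(2\hat f_2-\hat f_1)$.

**Lemma 3.4.** If $l\le M^2E/(4C_1)$, then Algorithm 1 returns $\mathrm{Hit}(T)$ with probability at least $1-\delta$.

Algorithm 1 is non-adaptive. Its cost $O(l^2\log(1/\delta))$ has the same order as the real-valued counting step of [GMP20]. Any scheme that uses the oracle only to obtain such counts can therefore be run over $F_{M,E}$, with the same stages and a constant factor more measurements. For completeness, we give one that finds the supports one at a time.

> **Algorithm 2: Support recovery over $F_{M,E}$**
>
> **Require:** $n,k,l$, $\lambda>1$, $J:=l(k+1)\lceil\log_2(n+1)\rceil$, and $\delta:=1/(J\lambda)$.
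>
> 1. Start with an empty list $\mathcal S$. To *test* a set $U$, run Algorithm 1 on $[n]\setminus U$ and call the output $h$. The test is *positive* if $l-h$ exceeds the number of entries of $\mathcal S$ contained in $U$.
> 2. Set $S\leftarrow\varnothing$ and $t\leftarrow n$.
> 3. By binary search, find the least $t'\in\{0,\dots,t\}$ for which $S\cup[t']$ is positive. The value $t'=t$ is taken to be positive without a test.
> 4. If $t'>0$, set $S\leftarrow S\cup\{t'\}$ and $t\leftarrow t'-1$. Abort if now $|S|>k$, and otherwise return to step 3.
> 5. If $t'=0$, append $S$ to $\mathcal S$. Output $\mathcal S$ if it has $l$ entries, and otherwise return to step 2.

**Theorem 3.1.** There is a constant $c>0$ such that the following holds whenever $l\le cM^2E$. For every mixture of $l$ $k$-sparse vectors in $\mathbb R^n$, Algorithm 2 is an $F_{M,E}$-scheme that recovers the multiset of supports with probability at least $1-1/\lambda$. It takes
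$$m=O\big(kl^3\log(n)\log(kl\lambda\log n)\big)$$
measurements and has decoding complexity $O(km)$.

If $l>2M^2E$ and $n\ge k\ge3$, no $F_{M,E}$-scheme succeeds on every mixture with probability greater than $1/2$. Hence $L(F_{M,E})=\Theta(M^2E)$.

## 4 MLC: Optimal alphabets

An alphabet with $q$ levels has at most $q^2-q+1$ ratios. By Theorems 2.1 and 3.1, the integers are within a constant factor of the best alphabet of their size. To find the best capacity more precisely, we take levels that are algebraically independent over $\mathbb Q$.

We first reduce to small sets. It is known that sets of logarithmic size determine the supports [GMP21]. We include a short proof of the form we need.

**Lemma 4.1.** If two mixtures of $l$ vectors have different multisets of supports, then their functions $\mathrm{Hit}$ differ on some set $T$ with $|T|\le\log_2l+1$.

Independent uniform entries would still be orthogonal to $(1,-1)$ with probability $1/q$. On a small set, we can remove this obstacle by sampling the levels without replacement.

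**Lemma 4.2.** Let $Q^*$ consist of $q\ge128$ algebraically independent numbers, and let $1\le d\le2\log_2q+1$. Let $v$ be a uniformly random $d$-tuple of distinct elements of $Q^*$. Then every nonzero $a\in\mathbb R^d$ satisfies
$$\Pr[\langle a,v\rangle=0]\le\frac1{q(q-1)}.$$

**Theorem 4.1.** Every alphabet with $q$ levels has $L(Q)\le q^2-q+2$. If $q\ge128$ and the levels are algebraically independent, then $L(Q)\ge q^2-q-1$. Consequently, the least number of levels of an alphabet with capacity at least $l$ is $\sqrt l+O(1)$.

## 5 MLC: Restricted supports

With private coordinates, the alphabet $\{0,1\}$ works for every $l$ [LM26]. We now consider two weaker conditions. The first is that no support is contained in another. The second, proposed for further study in [LM26], is that the supports are distinct.

Over $\{0,1\}$, a mixture that satisfies the first condition can be equivalent to a mixture with different maximal supports.

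**Example 5.1.** Let
$$B=\big((2,-2,0,1),\ (0,2,-2,1),\ (-2,0,2,1)\big),$$
$$B'=\big((2,2,-4,1),\ (-2,-2,4,1),\ (0,0,0,1)\big).$$
Take $v\in\pm\{0,1\}^4$. In both mixtures, the first three coordinates contribute the signs $\{0,0,0\}$ if $v_1=v_2=v_3$, and $\{-,0,+\}$ otherwise. As in Example 2.1, the mixtures are equivalent.

One more level removes this ambiguity. With entries in $\{-1,0,1\}$, a suitable linear combination of zero counts is a sum of squares, so different candidates cannot cancel each other.

**Theorem 5.1.** Let $B$ and $B'$ be $Q$-equivalent mixtures of $l$ $k$-sparse vectors, where $l$ is arbitrary.

(a) If $Q=\{-1,0,1\}$, they have the same inclusion-maximal supports. In particular, if $\operatorname{supp}(\beta_i)\not\subseteq\operatorname{supp}(\beta_j)$ for all $i\ne j$ in $B$, they have the same multiset of supports.

(b) If $Q=\{-k,\dots,k\}$ and each mixture has pairwise distinct supports, they have the same supports.

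## 6 Future work

For floating-point and algebraically independent alphabets, the capacity has the same order as $|\mathrm{Rat}(Q)|$. We do not know whether this holds for every real alphabet. The leading constant in $L(\{0,\dots,M\})=\Theta(M^2)$ is also open. For distinct supports, it remains to decide whether an alphabet of bounded size suffices, and how many measurements it would require.

## 7 Appendices

### 7.1 Proof of Lemma 3.1

Choose $d=O(\log M)$ with $2^d\ge2(dM+1)$. Let $a=x-x'$, where $x,x'$ are independent and uniform in $\{0,1\}^d$.

Fix $v\in[M]^d$. Since $\langle v,x\rangle$ takes at most $dM+1$ values, Cauchy–Schwarz gives $\Pr[\langle v,a\rangle=0]\ge1/(dM+1)$. Since $\Pr[a=0]=2^{-d}$,
$$\Pr[a\ne0,\ \langle v,a\rangle=0]\ge\frac1{2(dM+1)}.$$

Take $N=\lfloor2(dM+1)d\ln M\rfloor+1=O(M\log^3M)$ independent copies of $a$. The expected number of $v\in[M]^d$ orthogonal to no nonzero copy is at most $M^d\exp\big(-N/(2(dM+1))\big)<1$. So for some outcome, the nonzero copies have the required property. ∎

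### 7.2 Proof of Lemma 3.2

Write $\mathbf e(x):=\exp(2\pi ix)$. For $\theta\in\mathbb R^d/\mathbb Z^d$, let $\|\theta\|$ be the Euclidean distance to $\mathbb Z^d$. Let $\Gamma$ be the closure of the image of the line $\mathbb Ra$ in this torus. It is a compact group; let $\mathsf h$ be its Haar probability measure.

For $w\in\mathbb Z^d$, the character $\theta\mapsto\mathbf e(\langle w,\theta\rangle)$ is trivial on $\Gamma$ exactly when $\langle a,w\rangle=0$. Hence every random integer vector $w$ satisfies
$$\Pr[\langle a,w\rangle=0]=\int_\Gamma\mathbb E\,\mathbf e(\langle w,\theta\rangle)\,d\mathsf h(\theta).\tag{1}$$
For $w\sim\mu_s^{\otimes d}$, the integrand is
$$\Phi_s(\theta):=\prod_{j=1}^d\mathbf e(3s\theta_j)\,D_s(\theta_j)^4,\qquad D_s(x):=\frac{\sin\pi sx}{s\sin\pi x}.$$

*Pointwise bounds.* Since $s$ is even,
$$D_s(x)=\cos(\pi x)\,D_{s/2}(2x)=\cos(\pi sx/2)\,D_{s/2}(x),$$
and $|D_{s/2}|\le1$. The first identity gives $D_s(x)^2\le\cos^2\pi x$. We also have
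$$D_s(x)^2\le\frac1{1+s^2x^2}\qquad(|x|\le1/2).\tag{2}$$
For $s|x|<1$, this follows from the second identity and the inequality $\cos^2y\le1/(1+y^2)$ for $|y|<\pi/2$. For $s|x|\ge1$, it follows from $|D_s(x)|\le1/(2s|x|)$.

Put $\Psi(\theta):=\prod_j\cos^2\pi\theta_j$. Multiplying these bounds over the coordinates gives
$$|\Phi_s(\theta)|\le\frac1{(1+s^2\|\theta\|^2)^2},\qquad|\Phi_s(\theta)|\le\frac{\Psi(\theta)}{1+s^2\|\theta\|^2}.\tag{3}$$

Erdős's inequality [Erd45] states that a sum of $N$ nonzero reals with independent uniform signs takes any given value with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}$. Apply (1) with $w_j=(\epsilon_j+\epsilon_j')/2$, where the $\epsilon_j,\epsilon_j'$ are independent uniform signs. The integrand is then $\Psi$, so
$$\int_\Gamma\Psi\,d\mathsf h\le4^{-d}\binom{2d}d\le\frac1{\sqrt d}.\tag{4}$$
If $\|\theta\|\le1/4$, then $\Psi(\theta)\ge1-\pi^2\|\theta\|^2>1/3$. Therefore
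$$\mathsf h\{\|\theta\|\le1/4\}\le3/\sqrt d.\tag{5}$$

Identify this ball of the torus with the ball of radius $1/4$ in $\mathbb R^d$. Let $\widetilde\Gamma\subseteq\mathbb R^d$ be the preimage of $\Gamma$, which is a group containing $\mathbb Ra$. Set $\rho_0:=1/100$, and for $0<\rho\le\rho_0$ define
$$I:=\{x\in\mathbb Ra:|x|\le\rho_0\},\qquad W_\rho:=\{x\in\widetilde\Gamma\setminus\mathbb Ra:|x|\le\rho\}.$$
We split $\Gamma$ into the far part $\{\|\theta\|>\rho_0\}$, the set $W_{\rho_0}$, and the segment $I$.

*The far part.* By the second bound in (3) and by (4), it contributes at most $\rho_0^{-2}s^{-2}d^{-1/2}$ in absolute value.

*The near part off the line.* We claim that
$$\mathsf h(W_\rho)\le4800\,\rho^2/\sqrt d\qquad(0<\rho\le\rho_0).\tag{6}$$
We may assume that $W_\rho$ is nonempty. Take one of its points and subtract its component along $a$. This gives $y\in\widetilde\Gamma$ with $y\perp a$ and $0<|y|\le\rho$. Some integer multiple $y_1$ of $y$ has $3\rho\le|y_1|\le4\rho$. Let $y_2:=3\rho a/|a|\in\widetilde\Gamma$.

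Consider the translates $W_\rho+iy_1+jy_2$ for integers $0\le i,j\le1/(40\rho)$. Their centers are at least $3\rho$ apart, so they are disjoint. They lie within distance $\rho+7/40<1/4$ of the origin. There are at least $(40\rho)^{-2}$ of them, and all have the same Haar measure. Now (5) gives (6).

Split $W_{\rho_0}$ into the region $|x|\le1/s$ and the shells $2^i/s<|x|\le2^{i+1}/s$ for $i\ge0$. The first bound in (3), together with (6), gives
$$\int_{W_{\rho_0}}|\Phi_s|\,d\mathsf h\le\frac{4800}{s^2\sqrt d}\Big(1+\sum_{i\ge0}2^{-4i}\,4^{i+1}\Big)=O\Big(\frac1{s^2\sqrt d}\Big).$$

*The segment.* Suppose first that $a$ is not proportional to an integer vector. Then $\mathbb Ra$ maps injectively into the torus, so $I$ has infinitely many disjoint translates in $\Gamma$. Thus $\mathsf h(I)=0$, and the lemma holds with $\kappa(a):=0$.

Otherwise, rescale $a$ to be an integer vector whose entries have greatest common divisor one. Then $|a|\ge\sqrt d$, and $t\mapsto ta$ identifies $\mathbb R/\mathbb Z$ with $\Gamma$. With $u:=a/|a|$,
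$$\int_I\Phi_s\,d\mathsf h=\frac1{|a|}\int_{-\rho_0}^{\rho_0}\Phi_s(\tau u)\,d\tau.$$
Let $\operatorname{sinc}x:=\sin(\pi x)/(\pi x)$ and
$$G(\tau):=\prod_j\mathbf e(3\tau u_j)\operatorname{sinc}^4(\tau u_j).$$
The function $G$ does not depend on $s$. Putting $x=y/s$ in (2) and letting $s\to\infty$ gives $\operatorname{sinc}^2y\le1/(1+y^2)$. Hence $|G(\tau)|\le(1+\tau^2)^{-2}$.

We have $D_s(x)=\operatorname{sinc}(sx)/\operatorname{sinc}(x)$. For $|\tau|\le\rho_0$ we also have $1-2\tau^2\le\prod_j\operatorname{sinc}(\tau u_j)\le1$, because $|u|=1$. It follows that
$$\Phi_s(\tau u)=G(s\tau)\big(1+O(\tau^2)\big)\qquad(|\tau|\le\rho_0).$$
Outside this interval, $1\le\tau^2/\rho_0^2$. Consequently
$$\left|\int_{-\rho_0}^{\rho_0}\Phi_s(\tau u)\,d\tau-\int_{\mathbb R}G(s\tau)\,d\tau\right|=O\left(\int_{\mathbb R}\frac{\tau^2\,d\tau}{(1+s^2\tau^2)^2}\right)=O(s^{-3}).$$
With $\kappa(a):=|a|^{-1}\int_{\mathbb R}G$, the segment contributes $\kappa(a)/s+O(s^{-3}d^{-1/2})$. Adding the three parts proves the lemma. ∎

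### 7.3 Proof of Lemma 3.3

Let $a\in(\mathbb R\setminus\{0\})^d$ list the nonzero entries of $b$ in $T$. If $d=1$, then $p_1(b)=p_2(b)=0$. If $M<20$, condition on all but one of the relevant exponents to get $p_1(b)=p_2(b)\le1/E\le400/(M^2E)$. So assume $d\ge2$ and $M\ge20$, in which case $s\ge M/20$.

*Fixed exponents.* The exponents have the same distribution for both types. Fix $r=(r_1,\dots,r_d)$ and let $p_t(b\mid r)$ be the conditional probabilities. Apply Lemma 3.2 to the vector $(a_j2^{r_j})_j$ at precisions $s$ and $2s$. The leading terms cancel, leaving
$$|2p_2(b\mid r)-p_1(b\mid r)|\le\frac{2C}{s^2\sqrt d}.\tag{7}$$

Call $r$ *isolating* if some $i$ satisfies $|a_i|2^{r_i}>5d\,|a_j|2^{r_j}$ for every $j\ne i$. The significands of a probe are positive and within a factor $5$ of each other. For isolating $r$, the $i$-th term of the inner product thus exceeds all the others combined in absolute value. Both conditional probabilities are then zero.

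*Probability of isolation.* Put $c_j:=(\log_2|a_j|)/E$ and $\Delta:=\log_2(10d)/E$. Define
$$z_i:=\max_{j\ne i}(c_j+\xi_j)-c_i,$$
which is independent of $\xi_i$. Almost surely, exactly one index has $\xi_i>z_i$. So the numbers $\omega_i:=\Pr[\xi_i>z_i]$ sum to one. If some $i$ has $\xi_i>z_i+\Delta$, then $r$ is isolating, because rounding $E\xi_i$ down loses less than one.

Let $H(x):=\Pr[\xi_1>x]$, which equals $(1-x)^3$ on $[0,1]$. The density of $\xi_1$ is everywhere at most $3H^{2/3}$, and $H$ is nonincreasing. Hence $H(x)-H(x+\Delta)\le3\Delta H(x)^{2/3}$ for all real $x$. Using concavity twice,
$$\Pr[r\text{ is not isolating}]\le3\Delta\sum_i\mathbb E\big[H(z_i)^{2/3}\big]\le3\Delta\sum_i\omega_i^{2/3}\le3\Delta d^{1/3}.$$

Combining this with (7) gives
$$|2p_2(b)-p_1(b)|\le\frac{6C}{s^2E}\cdot\frac{\log_2(10d)}{d^{1/6}}.$$
The last factor is bounded over all $d$, and $s\ge M/20$. ∎

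### 7.4 Proof of Lemma 3.4

Because of the random sign, a nonzero inner product gives the response $-1$ with probability $1/2$. A zero inner product never gives it. Therefore $f_t:=\mathbb E\hat f_t$ satisfies
$$2lf_t=\mathrm{Hit}(T)-\sum_{i:\ \operatorname{supp}(\beta_i)\cap T\ne\varnothing}p_t(\beta_i).$$
By Lemma 3.3,
$$|2l(2f_2-f_1)-\mathrm{Hit}(T)|\le\frac{C_1l}{M^2E}\le\frac14.$$

By Hoeffding's inequality, $|\hat f_t-f_t|<1/(24l)$ holds for both types except with probability at most $4\exp(-R/(288l^2))\le\delta$. On this event, the sampling error in $2l(2\hat f_2-\hat f_1)$ is less than $1/4$. The total error is then less than $1/2$, so rounding returns $\mathrm{Hit}(T)$. ∎

### 7.5 Proof of Lemma 4.1

The two functions $\mathrm{Hit}$ differ somewhere. Let $T$ be an inclusion-minimal set on which they differ. For $U\subseteq T$, let $\eta(U)$ be the number of supports of the first mixture whose intersection with $T$ is $U$, minus the same number for the second mixture.

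For $V\subseteq T$, the sum $\sum_{U\subseteq V}\eta(U)$ is the difference between the two values of $l-\mathrm{Hit}(T\setminus V)$. It is therefore nonzero for $V=\varnothing$ and zero for all other $V$. Möbius inversion gives $\eta(U)=(-1)^{|U|}\eta(\varnothing)\ne0$ for every $U$. Hence $2^{|T|}\le\sum_U|\eta(U)|\le2l$. ∎

### 7.6 Proof of Lemma 4.2

If $a$ has one nonzero entry, the probability is zero. If it has two, the equation $\langle a,v\rangle=0$ fixes the ratio of two entries of $v$. By algebraic independence, different ordered pairs of distinct levels have different ratios. The probability is then at most $1/(q(q-1))$.

Now suppose that $a_1a_2a_3\ne0$, after reordering, and condition on $v_4,\dots,v_d$. The event becomes an equation $a_1x_1+a_2x_2+a_3x_3=\gamma$. Let $X$ be its set of solutions among triples of distinct levels. We show that $|X|\le72$.

Since $X$ lies in a plane, we can choose at most three of its points whose affine span contains $X$. Let $Q_0$ be the set of their entries, so that $|Q_0|\le9$. Let $K:=\mathbb Q(Q_0)$.

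The coefficient vectors of the affine equations satisfied by the chosen points form the solution space of a linear system over $K$. The points of this space with entries in $K$ are dense in it. The space contains $(a_1,a_2,a_3,\gamma)$, so it also contains some $(a_1',a_2',a_3',\gamma')\in K^4$ with $a_1'a_2'a_3'\ne0$. Every point of $X$ satisfies this new equation.

If a point of $X$ had an entry outside $Q_0$, we would get a nontrivial affine relation over $K$ among distinct elements of $Q^*\setminus Q_0$. This contradicts algebraic independence. Thus $X\subseteq Q_0^3$. Two entries of a solution determine the third, so $|X|\le9\cdot8=72$.

Conditionally, $(v_1,v_2,v_3)$ is uniform over at least $(q-d+1)^3$ triples. For $q\ge128$ we have $q-d+1\ge q-2\log_2q\ge0.89q$. The probability is therefore at most $72/(0.89q)^3\le1/q^2$. ∎

### 7.7 Proof of Theorem 2.1

Put $N:=|\mathrm{Rat}(Q)|+2$. The nonzero points of $\pm Q^2$ lie on $N$ lines through the origin, including both axes. Let their angles be $0=\theta_1<\dots<\theta_N<\pi$, and choose $\phi_i\in(\theta_i,\theta_{i+1})$ for $i<N$. With $g(\phi):=(\sin\phi,-\cos\phi)$, consider the two lists
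$$\big(g(\theta_1),\dots,g(\theta_N)\big)\qquad\text{and}\qquad\big(g(\phi_1),\dots,g(\phi_{N-1}),\ (0,0)\big).$$

The inner product of $g(\phi)$ with $(\cos\theta_j,\sin\theta_j)$ is $\sin(\phi-\theta_j)$. At this point, each list therefore has $j-1$ negative inner products, one zero, and $N-j$ positive ones. By scaling, the two lists have the same multiset of signs at every point of $\pm Q^2$, including the origin.

Append a third coordinate $\epsilon>0$ to every vector. Choose it so small that $\epsilon\max_{x\in Q}|x|$ is below the absolute value of every nonzero inner product between a listed vector and a point of $\pm Q^2$. For $v\in\pm Q^3$, each nonzero sign is unchanged, and each zero becomes $\epsilon v_3$. The resulting mixtures are thus $Q$-equivalent. The second has the support $\{3\}$, and the first does not.

Pad the vectors with zeros to reach dimension $n$. If $l>N$, add to both mixtures the same $l-N$ new vectors with support $\{1,2,3\}$. Any $Q$-scheme has the same output distribution on the two mixtures, while the correct outputs differ. ∎

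### 7.8 Proof of Theorem 3.1

Take $c:=1/(4C_1)$. When $M\ge20$, all significands are at most $10s\le M$. So in every case the measurements lie in $\pm F_{M,E}^n$.

*Correctness.* Each support takes at most $k+1$ binary searches, so Algorithm 2 performs at most $J$ tests. By Lemma 3.4, each test errs with probability at most $\delta$, conditionally on the past. All tests are therefore correct with probability at least $1-1/\lambda$. Assume that this happens.

Suppose inductively that $\mathcal S$ is a submultiset of the true supports, and call the others *remaining*. A set is positive exactly when it contains a remaining support. We claim that two statements hold whenever step 3 begins:

- Some remaining support is contained in $S\cup[t]$.
- Every remaining support contained in $S\cup[t]$ contains $S$.

Both hold for $S=\varnothing$ and $t=n$. If the search returns $t'>0$, then some remaining support lies in $S\cup[t']$. By minimality of $t'$, every such support contains $t'$. So step 4 preserves both statements. In particular $|S|\le k$, and the algorithm does not abort.

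If the search returns $t'=0$, some remaining support is contained in $S$ and also contains $S$. It equals $S$, so step 5 appends a correct entry.

*Number of measurements.* Each test takes $2R=O(l^2\log(J\lambda))$ measurements, and $J=O(kl\log n)$. The total is at most
$$m:=2RJ=O\big(kl^3\log(n)\log(kl\lambda\log n)\big).$$

*Decoding complexity.* The decoder only tallies the responses and never reads the probes. A tested set is stored as the pair $(S,t')$. Comparing it with the sorted entries of $\mathcal S$ takes $O(kl)$ operations. The total is $O(m+klJ)=O(km)$.

*Optimality.* Every element of $\mathrm{Rat}(F_{M,E})$ has the form $(w/w')2^r$ with $w,w'\in[M]$ and $|r|<E$. Hence $|\mathrm{Rat}(F_{M,E})|\le M^2(2E-1)$, and Theorem 2.1 applies whenever $l>2M^2E$. Together with the scheme and the bound $L(Q)\ge|Q^*|\ge1$, this gives $L(F_{M,E})=\Theta(M^2E)$. ∎

### 7.9 Proof of Theorem 4.1

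The upper bound follows from Theorem 2.1 and $|\mathrm{Rat}(Q)|\le q^2-q+1$.

For the lower bound, let $l<q(q-1)$ and $1\le|T|\le\log_2l+1$. Then $|T|\le2\log_2q+1$. By Lemma 4.2 and a union bound, some $v\in Q^n$ with support $T$ has a nonzero inner product with every candidate that meets $T$. The candidates that miss $T$ are orthogonal to every vector with that support. Hence
$$\mathrm{Hit}(T)=l-\min\{\mathrm{Zero}(v):v\in Q^n,\ \operatorname{supp}(v)=T\}.$$
Equivalent mixtures therefore agree on $\mathrm{Hit}(T)$ for all these sets. By Lemma 4.1, they have the same multiset of supports.

Finally, capacity $l$ requires $q^2-q+2\ge l$, and it is attained with $q=\max\{128,\lceil\sqrt l\rceil+1\}$. ∎

### 7.10 Proof of Theorem 5.1

For a vector $b$, let $Z_b(v)$ be $1$ if $\langle b,v\rangle=0$ and $0$ otherwise. Thus $\mathrm{Zero}=\sum_iZ_{\beta_i}$.

*Part (a).* For $T\subseteq[n]$, define
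$$\Lambda(T):=\sum_{v\in\{-1,0,1\}^n,\ \operatorname{supp}(v)\subseteq T}(-1/2)^{|\operatorname{supp}(v)|}\,\mathrm{Zero}(v).$$
Equivalent mixtures have the same function $\Lambda$.

Each $v$ in this sum equals $\mathbf 1_U-\mathbf 1_{U'}$ for exactly $2^{|T|-|\operatorname{supp}(v)|}$ pairs $U,U'\subseteq T$. Each such pair has $(-1)^{|U|+|U'|}=(-1)^{|\operatorname{supp}(v)|}$. The contribution of a candidate $b$ to $\Lambda(T)$ is therefore
$$2^{-|T|}\sum_{x\in\mathbb R}\Bigg(\sum_{U\subseteq T:\ \sum_{j\in U}b_j=x}(-1)^{|U|}\Bigg)^2.$$

If $b_j=0$ for some $j\in T$, then adding or removing $j$ shows that every inner sum vanishes. Otherwise, the largest subset sum is attained by a single set $U$, so the contribution is positive. Thus $\Lambda(T)>0$ exactly when $T$ is contained in some support. This determines the maximal supports.

If no support of $B$ is contained in another, there are $l$ distinct maximal supports. They account for all $l$ vectors of $B'$ as well.

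*Part (b).* Let $C_j:=\{-j,\dots,j\}^n$. We prove the following statement by downward induction on $j$:

> The two mixtures have the same supports of size greater than $j$. For each such support, the two vectors that have it vanish on the same points of $C_j$.

The statement is vacuous for $j=k$. Assume it for some $j\ge1$, and remove the vectors whose support has size greater than $j$. The remaining lists have the same function $\mathrm{Zero}$ on $C_j$.

Let $b$ be a remaining vector of either mixture whose support $S$ has size $j$. For $U\subseteq S$, let $\sigma_U$ have entries $b_i/|b_i|$ on $U$ and zero elsewhere. For a function $f$ on $C_j$ and a point $z\in C_{j-1}$, put
$$(\partial f)(z):=\sum_{U\subseteq S}(-1)^{|U|}f(z+\sigma_U).$$
If $S\not\subseteq\operatorname{supp}(a)$, then $\partial Z_a=0$. So among the remaining vectors, only those with support exactly $S$ contribute to $\partial\,\mathrm{Zero}$. Each mixture has at most one such vector.

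Since $\langle b,\sigma_U\rangle>0$ for $U\ne\varnothing$, we have $(\partial Z_b)(0)=1$. The other mixture must therefore contain a vector $a$ with support $S$, and $\partial Z_a=\partial Z_b$ on $C_{j-1}$.

Suppose that $z\in C_{j-1}$ satisfies $\langle a,z\rangle=0$ and $\langle b,z\rangle\ne0$. Replacing $z$ by $-z$ if needed, assume $\langle b,z\rangle>0$. Then $(\partial Z_b)(z)=0$. On the other hand, $Z_a$ is invariant under translation by $z$, so $(\partial Z_a)(z)=(\partial Z_a)(0)=1$. This is a contradiction.

Exchanging the roles of $a$ and $b$ shows that they vanish on the same points of $C_{j-1}$, which completes the induction. At $j=0$, the nonempty supports of the two mixtures agree. Both mixtures have $l$ vectors, so the empty support occurs in both or in neither. ∎
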